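# A COUNTING PROOF THAT *M*-ESTIMATORS CAN BE INCONSISTENT

Claude

*Autonomous unpublished manuscript*

Freedman and Diaconis showed that, for certain nonconvex criteria and tuning constants, the *M*-estimator of location is inconsistent at some smooth symmetric density. Their theorem is proved here by counting the observations in two sets. The counts force the sample criterion to be strictly concave near the true value.

**1. Introduction.** Let $X_1, X_2, \cdots$ be independent with a common density $f$, symmetric about $0$. Given a criterion $M$ and a tuning constant $k>0$, the *M*-estimator of the center is a global minimizer of

$$S_n(t)=\sum_{i=1}^n M\left(\frac{X_i-t}{k}\right). \tag{1.1}$$

The unit of scale is the population median absolute deviation (MAD). Freedman and Diaconis (1982) found that this estimator can stay away from $0$, even under the following restrictions.

(1.2) $f$ is even and $C^\infty$, positive on an interval $(-R,R)$ and zero elsewhere; its maximum is attained only at $0$; and $\int_{-1}^1 f=\frac12$, so the MAD is $1$.

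Their argument passes through the population criterion $h(t)=E\{M((X_1-t)/k)\}$. They differentiate twice under the integral to get $h''(0)<0$, and then compare $S_n$ with $nh$ by the law of the iterated logarithm for empirical distribution functions. The last step can be shortened by the method of Wald (1949), but that route still goes through $h$. Mizera (1994) took up the complementary question of when $h$ has a unique minimum, and settled a conjecture of theirs about the effect of scaling.

The object of this note is to do without $h$. No differentiation under the integral and no uniform limit theorem is needed. The only limit theorem in the main proof is the strong law for one three-valued random variable. Assume

(1.3) $M$ is even and continuously differentiable; outside a finite set $D$, the second derivative $M''$ exists, is continuous, and is bounded above.

**THEOREM 1.1.** *Assume* (1.3). *Suppose there are points $a,b\notin D$ with*

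$$0<a<1/k<b \quad\text{and}\quad M''(a)+M''(b)<0. \tag{1.4}$$

*Then there are a density $f$ satisfying* (1.2) *and an $\varepsilon>0$ such that, almost surely, for all large $n$, $S_n$ is strictly concave on $(-2\varepsilon,2\varepsilon)$. So $S_n$ has no minimum in $[-\varepsilon,\varepsilon]$, global or local, and the $M$-estimator is inconsistent. The same is true if $k$ in* (1.1) *is replaced by $k\sigma_n$, where $\sigma_n>0$ and $\sigma_n\to1$ almost surely.*

The last sentence covers the sample MAD, which converges to $1$ because $f$ is positive at $0$ and $\pm1$. The theorem applies to the three criteria of Freedman and Diaconis, as follows.

**EXAMPLE 1.1.** For the Cauchy criterion $M(x)=\log(1+x^2)$, condition (1.4) can be met whenever $1/k>(\sqrt{32}-5)^{1/2}\doteq .81$.

**EXAMPLE 1.2.** For the biweight $M(x)=-(1-x^2)_+^3$, it can be met whenever $1/k>\{(3-\sqrt8)/5\}^{1/2}\doteq .185$.

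**EXAMPLE 1.3.** For $M(x)=-(1-x^2)_+^2$, it can be met for every $k>0$.

These ranges contain theirs, which have the further restrictions $1/k<1$, $1/k<\sqrt{3/5}$ and $k>1$, respectively.

Freedman and Diaconis derive their examples from a general proposition. It is not needed here, but it is included so that their whole inconsistency result is covered.

**PROPOSITION 1.1.** *Take $k=1$. Let $M$ be Lipschitz, and let the $X_i$ be independent with any common law. Suppose $h$ is finite, and $h(t_0)<h(0)$ for some $t_0$. Then there is an $\varepsilon>0$ such that, almost surely, for all large $n$, $S_n(t)>S_n(t_0)$ throughout $[-\varepsilon,\varepsilon]$.*

The idea behind Theorem 1.1 is this. With $k=1$, a MAD of $1$ allows nearly half the data to lie near $\pm a$, and nearly half near $\pm b$. For all small $t$ at once, each observation of the first kind adds about $M''(a)$ to $S_n''(t)$, and each of the second kind adds about $M''(b)$. The total is negative.

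The four-point configuration and the constants in the examples are due to Freedman and Diaconis. Bounding the summands near the true value by one fixed function is a classical device in consistency proofs; see Cramér (1946) and Wald (1949). The proof of Proposition 1.1 is that standard argument. The simplification offered here is to apply the device to $S_n''$, with a step function as the bound.

**2. Oscillation.** Freedman and Diaconis also state, for Examples 1.1 and 1.2, that the estimator keeps switching between two values $\pm\gamma$. For the proof they refer to a technical report (Freedman and Diaconis, 1981). The next result gives this behavior in all three examples. It is a supplement, and nothing in Section 1 depends on it. The scale is taken as known, and $T_n$ denotes the smallest global minimizer of (1.1).

**THEOREM 2.1.** *Assume* (1.3) *and* (1.4). *Suppose also that $M'$ is bounded, nonnegative on $[0,\infty)$, and strictly increasing near $0$. Then $f$ in Theorem* 1.1 *can be chosen so that, for some $\gamma>0$:*

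a) *almost surely, $T_n$ is the only global minimizer for all large $n$, and $|T_n|\to\gamma$;*

b) *$P(T_n>0)$ and $P(T_n<0)$ both tend to $\frac12$;*

c) *almost surely, both $\gamma$ and $-\gamma$ are limit points of $T_n$.*

**REMARK.** Two other parts of their paper are not reproved here: the count of the roots of $S_n'$, which is also quoted from the report, and the consistency theorems for convex $M$ or unimodal $f$.

**3. Proofs.** The first lemma supplies the density. Given $0<2\varepsilon<a$ and $a+\varepsilon<1<b-\varepsilon$, let $A$ be the set of points within $\varepsilon$ of $\pm a$, and $B$ the set of points within $\varepsilon$ of $\pm b$.

**LEMMA 3.1.** *Let $0<\lambda_0<1$. There are even densities $p,q$ and a number $R$ such that $p$ gives mass $\frac12$ to each of $A$ and $B$, $q$ is strictly decreasing on $[0,R]$ and zero on $[R,\infty)$, and*

$$f_\lambda=(1-\lambda)p+\lambda q$$

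*satisfies* (1.2) *with this $R$, for all $\lambda\in[\lambda_0/2,\lambda_0]$.*

PROOF. Let $\phi_s$ be the density proportional to $\exp\{-1/(1-x^2/s^2)\}$ on $(-s,s)$, and zero elsewhere. Let $p$ be the average of the four translates of $\phi_\varepsilon$ centered at $\pm a,\pm b$. Take $R>b+\varepsilon$ so large that $\phi_R$ has mass $m>\frac12$ outside $[-1,1]$. Put

$$q=w\phi_R+(1-w)\phi_r,\qquad w=1/(2m),\quad 0<r<\varepsilon .$$

Both $p$ and $q$ have mass $\frac12$ outside $[-1,1]$, so only the maximum of $f_\lambda$ needs checking. On $[-\varepsilon,\varepsilon]$, $f_\lambda=\lambda q$ is strictly decreasing in $|x|$. Elsewhere, $f_\lambda\le\max p+\max\phi_R$. Finally, $f_\lambda(0)\ge\frac12\lambda_0(1-w)\phi_r(0)$, which exceeds this bound when $r$ is small. □

PROOF OF THEOREM 1.1. Replace $M,a,b$ by $M(\cdot/k),ka,kb$, so that $k=1$ and $a<1<b$. Choose $\alpha>M''(a)$ and $\beta>M''(b)$ with $\alpha+\beta<0$. Let $L$ be an upper bound for $\alpha$, $\beta$ and $M''$. Take $\varepsilon$ small enough for Lemma 3.1, and so small that $M''\le\alpha$ within $4\varepsilon$ of $\pm a$, and $M''\le\beta$ within $4\varepsilon$ of $\pm b$. Define

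$$g=\alpha \text{ on } A,\qquad g=\beta \text{ on } B,\qquad g=L\text{ elsewhere}.$$

Then $M''(x-t)\le g(x)$ whenever $|t|<2\varepsilon$ and $x-t\notin D$. Hence

$$S_n''(t)\le\sum_{i=1}^n g(X_i)\quad\text{for all but finitely many } t\in(-2\varepsilon,2\varepsilon). \tag{3.1}$$

Choose $\lambda_0\in(0,1)$ so that $\frac12(1-\lambda)(\alpha+\beta)+\lambda L<0$ for $0<\lambda\le\lambda_0$. Let $f$ be any of the densities $f_\lambda$ in Lemma 3.1. Then

$$E\{g(X_1)\}\le\tfrac12(1-\lambda)(\alpha+\beta)+\lambda L<0 .$$

By the strong law, the right side of (3.1) is almost surely negative for all large $n$. The continuous function $S_n'$ is then strictly decreasing on $(-2\varepsilon,2\varepsilon)$, as required.

Now suppose the scale is estimated. For $x\in A\cup B$ and $|t|<2\varepsilon$, the point $x-t$ is within $3\varepsilon$ of the corresponding center $\pm a$ or $\pm b$. Once $\sigma_n$ is close enough to $1$, $(x-t)/\sigma_n$ is within $4\varepsilon$ of that center, for all such $x$ and $t$. So (3.1) holds with $\sigma_n^2S_n''(t)$ on the left. □

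VERIFICATION OF THE EXAMPLES. Condition (1.3) is clear. In Examples 1.1 and 1.2, write $x_0$ for the stated lower bound on $1/k$.

In Example 1.1, $M''(x)=2(1-x^2)/(1+x^2)^2$. If $1/k<\sqrt3$, take $b=\sqrt3$ and $x_0<a<1/k$. Then

$$M''(a)+M''(b)=\frac{32-(a^2+5)^2}{4(1+a^2)^2}<0 .$$

In Example 1.2, $M''(x)=6(1-x^2)(1-5x^2)$ for $|x|<1$. If $1/k<\sqrt{3/5}$, take $b=\sqrt{3/5}$ and $x_0<a<1/k$. Then

$$M''(a)+M''(b)=\tfrac65\{(3-5a^2)^2-8\}<0 .$$

In Example 1.3, $M''(x)=4-12x^2$ for $|x|<1$. If $1/k<1$, take $0<a<1/k<b<1$ with $b^2>2/3$. Then $M''(a)+M''(b)<8-12b^2<0$.

For the remaining values of $k$, take $a=\frac32,\frac12,\frac34$ in the respective examples, and any $b>\max(1,1/k)$. Then $a<1/k$, $M''(a)<0$ and $M''(b)\le0$. □

PROOF OF PROPOSITION 1.1. Let $C$ be a Lipschitz constant for $M$, and choose $\varepsilon>0$ with $C\varepsilon<h(0)-h(t_0)$. The function $g(x)=M(x-t_0)-M(x)+C\varepsilon$ is bounded, and $E\{g(X_1)\}<0$. For $|t|\le\varepsilon$,

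$$S_n(t_0)-S_n(t)\le\sum_{i=1}^n g(X_i).$$

Apply the strong law. □

This completes the proof of the results in Section 1. For the rest of the paper, assume the hypotheses of Theorem 2.1, with $k$ absorbed into $M$. Keep $p,q,R,\lambda_0$ from the proof of Theorem 1.1. Let $M'$ be strictly increasing on $(-\delta,\delta)$. Then $M(x)$ is nondecreasing in $|x|$, and $M(x)>M(0)$ for $x\ne0$. So $S_n$ attains its global minimum, and does so only between the smallest and largest observations.

**LEMMA 3.2.** *For all but countably many $\lambda\in[\lambda_0/2,\lambda_0]$, the population criterion for $f_\lambda$ has just one minimizer on $[0,R]$.*

PROOF. Write $h_p,h_q$ for the population criteria of $p,q$. For $0<t<R$,

$$h_q'(t)=\int_0^\infty M'(u)\{q(t-u)-q(t+u)\}\,du>0,$$

because the integrand is nonnegative, and is positive for small $u>0$. Let $K_\mu$ be the compact set of minimizers of $h_p+\mu h_q$ on $[0,R]$, where $\mu=\lambda/(1-\lambda)$. Suppose $\mu<\nu$, $s\in K_\mu$ and $t\in K_\nu$. Adding the two inequalities which express minimality gives

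$$(\nu-\mu)\{h_q(t)-h_q(s)\}\le0 ,$$

so $t\le s$. The open intervals $(\min K_\mu,\max K_\mu)$ are therefore disjoint, and only countably many are nonempty. □

The next lemma rules out ties by differentiating with respect to the data. For this idea in a general setting, see Cox (2018).

**LEMMA 3.3.** *If $f$ satisfies* (1.2), *then almost surely $S_n$ has just one global minimizer for all large $n$.*

PROOF. The function $V(x_1,\cdots,x_n)=\min_t\sum_i M(x_i-t)$ is Lipschitz. By Rademacher's theorem, a Lipschitz function on $\mathbb R^n$ is differentiable almost everywhere, so $V$ is almost surely differentiable at the sample. If $T$ minimizes $S_n$, then $\sum_i M(x_i-T)-V(x)$ is nonnegative and vanishes at the sample. Hence $\partial V/\partial x_i=M'(X_i-T)$ there. Two minimizers $U<T$ would therefore satisfy

$$M'(X_i-T)=M'(X_i-U)\quad\text{for all } i\le n. \tag{3.2}$$

Since $f$ is positive on $(-R,R)$, almost surely all gaps between adjacent observations are eventually less than $\delta$. As $\min X_i<T\le\max X_i$, some observation $x$ then lies in $(T-\delta,T)$. If $x\ge U$, then $M'(x-T)<0\le M'(x-U)$. If $x<U$, then $-\delta<x-T<x-U<0$, and again $M'(x-T)<M'(x-U)$. Both cases contradict (3.2). □

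PROOF OF THEOREM 2.1. Take $f=f_\lambda$ with $\lambda$ as in Lemma 3.2. Since $h$ is even, its minimizers on $[-R,R]$ are $\pm\gamma$, for one $\gamma\ge0$. Almost surely, $S_n/n\to h$ at every rational point. These functions have a common Lipschitz constant, so the convergence is uniform on $[-R,R]$. Hence $|T_n|\to\gamma$, and $\gamma\ge\varepsilon$ by Theorem 1.1. With Lemma 3.3, this proves a).

Let $E_n^+$ and $E_n^-$ be the events that $S_n$ has a unique global minimizer which is positive or negative, respectively. They are disjoint, and equally likely by symmetry. By a), the probability of their union tends to $1$. This proves b).

The event that $E_n^+$ occurs infinitely often thus has probability at least $\frac12$. It is invariant under finite permutations of the $X_i$. For independent, identically distributed variables, such events have probability $0$ or $1$ (Hewitt and Savage, 1955), so this one has probability $1$. The same holds for $E_n^-$, and c) follows from a). □
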